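\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\err}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Var}{\operatorname{Var}}

\title{Edgeworth Expansions for Neural Network Outputs:\\ Uniformity in the Inputs and Sharp Dependence on Their Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
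\maketitle

\begin{abstract}
The law of a Gaussian fully connected network of width $n$, evaluated at $d$ inputs, is known to lie within $Cn^{-m}$ in total variation of its Edgeworth expansion of order $4m-1$. That result requires all limiting covariance matrices to be invertible, and its constant blows up as they degenerate. We drop this assumption and determine how the error depends on the inputs. For smooth activations, the optimal bound $Cn^{-m}$ holds uniformly over all sets of $d$ inputs in a ball. For networks with biases and an activation whose $k$-th derivative jumps, such as ReLU, the error has exact order $(\Lambda/n)^m$, where $\Lambda$ compares two H\"older interpolation norms on the input set. This holds for every configuration with $n\Delta$ large, $\Delta$ being the smallest diameter of $k+2$ inputs. For collinear inputs $\Lambda\asymp1/\Delta$, and the error tends to zero if and only if $n\Delta\to\infty$. As an application, we approximate Bayesian predictive distributions uniformly in the test input.

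\medskip
\noindent{\bf Keywords:} Edgeworth expansion; Neural networks; Degenerate covariance; Total variation distance; H\"older interpolation; Bayesian supervised learning.

\noindent{\bf AMS classification:} 60F05, 60G15, 41A05, 68T07
\end{abstract}

\section{Introduction}

The output of a fully connected neural network with Gaussian weights, observed at finitely many inputs, becomes Gaussian as the width $n$ diverges \cite{Neal,Hanin}. Under non-degeneracy conditions its distance from the limit is of order $1/n$ \cite{FHMNP,Trev,CP}.

Edgeworth expansions reduce this error by multiplying the Gaussian density by a combination of Hermite polynomials. Celli \cite{Celli} proved that the expansion of order $4m-1$ has total variation error $O(n^{-m})$ for every $m$, with a matching lower bound under a centering condition. Nica and Ortmann \cite{NO} obtained the rate $n^{-2}$ from the fourth cumulant correction alone, together with recursions for its coefficients.

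Both results assume that the limiting covariance matrix of every layer is invertible. At the first layer this forces the inputs to be affinely independent. It therefore excludes three points on a line, and every data set with more than $n_0+1$ points in $\R^{n_0}$. Even when the assumption holds, the constant of \cite{Celli} contains the factor $\lambda^{-2m}$, where $\lambda$ is the smallest eigenvalue of the limiting covariance, so the bound deteriorates quickly when inputs approach each other. The Wasserstein estimates of \cite{BT,AMT} allow degenerate covariances, but they are of order $n^{-1/2}$. These works leave open whether the deterioration in total variation is real.

This paper shows that the answer depends on the activation. For smooth activations, such as $\tanh$ or GELU, there is no deterioration: one constant serves for all sets of $d$ inputs in a ball. For ReLU and its relatives there is a loss, which is not governed by $\lambda$. We identify it up to constant factors, for every order $m$ and every fixed depth. For example, for three equally spaced collinear inputs at distance $\delta$, the ReLU error has order $(n\delta)^{-m}$ when $n\delta$ is large. A bound of the form $\lambda^{-2m}n^{-m}$ gives at best $(n\delta^6)^{-m}$.

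The main step is a comparison of the $L^p$ norms of linear combinations of the activations of one neuron at the $d$ inputs, with constants that do not depend on the inputs. In the non-smooth case the $L^p$ norm turns out to be equivalent, in every layer, to the dual of the $C^{k,1/p}$ interpolation norm.

\subsection{Structure of the paper}
Section \ref{sec:setup} defines the network, the expansion around a possibly singular Gaussian law, and two geometric quantities attached to the inputs. Section \ref{sec:main} states the results; the main ones are Theorems \ref{th:smooth} and \ref{th:kink}. Section \ref{sec:bayes} treats posterior distributions. Appendix \ref{app:A} proves a general estimate for conditionally Gaussian vectors, Appendix \ref{app:B} proves the main theorems, and Appendix \ref{app:C} proves the norm comparisons on which they rest.

\section{Technical setup}\label{sec:setup}

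\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $\one=(1,\dots,1)^T\in\R^d$. The block diagonal matrix with $q$ copies of $A$ is $A^{\oplus q}$. The symbol $\E_A$ denotes integration against $\mathcal N(0,A)$, and $\phi_A$ is the density of this law when $A$ is invertible.

If $K\succeq0$ has range $V$, then $K^{-1/2}$ is the inverse of $K^{1/2}$ on $V$. For $A\succeq0$ with $\ran A\subseteq V$ we set
\[
Q_K(A):=K^{-1/2}(A-K)K^{-1/2}:V\to V,\qquad \rho_K(A):=\|Q_K(A)\|.
\]
For signed measures of total mass one, $d_{TV}(\mu,\nu):=\frac12\sup_{|h|\le1}|\int h\,d(\mu-\nu)|$.

Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Constants may depend on the parameters $\sigma,C_b,C_W,L,d,q,m,\kappa,R$ introduced below, and on the moment or H\"older exponents in use. \emph{Unless we say otherwise, they do not depend on the widths, the inputs or the input dimension.}

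\subsection{Fully connected neural networks and their conditional covariances}
Fix $L\ge1$, $C_W>0$ and $C_b\ge0$. For $x\in\R^{n_0}$ and $1\le\ell\le L$ let
\[
z^{(1)}_i(x)=b^{(1)}_i+\sqrt{\frac{C_W}{n_0}}\sum_{j=1}^{n_0}W^{(1)}_{ij}x_j,\qquad
z^{(\ell+1)}_i(x)=b^{(\ell+1)}_i+\sqrt{\frac{C_W}{n_\ell}}\sum_{j=1}^{n_\ell}W^{(\ell+1)}_{ij}\sigma\big(z^{(\ell)}_j(x)\big).
\]
The weights are $\mathcal N(0,1)$, the biases are $\mathcal N(0,C_b)$, and all are independent. Layer $\ell$ has $n_\ell$ neurons, and $q:=n_{L+1}$. Given distinct inputs $\X=\{x^{(1)},\dots,x^{(d)}\}$, put
\[
\bar x_j:=x^{(j)}/\sqrt{n_0},\qquad z_i^{(\ell)}:=\big(z_i^{(\ell)}(x^{(j)})\big)_{j\le d}\in\R^d,\qquad Z:=\big(z_1^{(L+1)},\dots,z_q^{(L+1)}\big).
\]
The next assumption is in force throughout.

\begin{ass}\label{as:base}
The function $\sigma$ is continuous, non-constant and polynomially bounded. The widths satisfy $n\le n_1,\dots,n_L\le\kappa n$. The inputs satisfy $\max_j|\bar x_j|\le R$ and, if $C_b=0$, also $\max_j|\bar x_j|\ge1/R$.
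\end{ass}

We distinguish two classes of activations.

\begin{ass}[Smooth activation]\label{as:smooth}
One of the following holds:
\begin{itemize}
\item[(a)] $C_b>0$, $\sigma\in C^{d-1}(\R)$, and $\sigma^{(d-1)}$ is polynomially bounded;
\item[(b)] $C_b=0$, $\sigma$ is real analytic on $\R$, and each of its derivatives is polynomially bounded.
\end{itemize}
\end{ass}

\begin{ass}[Kink of order $k\ge1$]\label{as:kink}
We have $C_b>0$ and $\sigma\in C^{k-1}(\R)$. The distributional derivative $\sigma^{(k+1)}$ is the sum of a polynomially bounded measurable function and a non-zero finite linear combination of Dirac masses.
\end{ass}

Assumption \ref{as:smooth} covers $\tanh$, the logistic function, erf, GELU, SiLU and softplus, for every $d$ and $C_b$. ReLU, leaky ReLU and hard $\tanh$ have a kink of order $1$. Softsign has a kink of order $2$, and $t\mapsto t_+^k$ has one of order $k$.

With $\sigma$ acting coordinatewise, define $A^{(1)}=K^{(1)}:=(C_b+C_W\langle\bar x_i,\bar x_j\rangle)_{i,j}$ and
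\[
A^{(\ell+1)}:=C_b\one\one^T+\frac{C_W}{n_\ell}\sum_{i=1}^{n_\ell}\sigma(z_i^{(\ell)})\sigma(z_i^{(\ell)})^T,\qquad
K^{(\ell+1)}:=C_b\one\one^T+C_W\E_{K^{(\ell)}}\big[\sigma(z)\sigma(z)^T\big].
\]
Let $\F_\ell$ be generated by the parameters of the first $\ell$ layers, with $\F_0$ trivial. Given $\F_{\ell-1}$, the vectors $z_i^{(\ell)}$ are i.i.d.\ with law $\mathcal N(0,A^{(\ell)})$; see \cite[Lemma 7.1]{Hanin}. For $v\in\R^d$ we put $f_v(z):=\sum_jv_j\sigma(z_j)$, so that
\begin{equation}\label{eq:form}
v^TK^{(\ell+1)}v=C_b\langle v,\one\rangle^2+C_W\E_{K^{(\ell)}}[f_v^2].
\end{equation}
We call a matrix $A$ \emph{admissible for $K$} if $A\succeq C_b\one\one^T$ and $\ran A\subseteq\ran K$.

\begin{lemma}\label{lem:range}
Almost surely, $A^{(\ell)}$ is admissible for $K^{(\ell)}$ for every $\ell\le L+1$.
\end{lemma}
\begin{proof}
Only the inclusion of ranges needs proof. It is trivial for $\ell=1$. Suppose that it holds for $\ell$, so that $z_i^{(\ell)}\in\ran K^{(\ell)}$ a.s., and let $K^{(\ell+1)}v=0$. By \eqref{eq:form}, $C_b\langle v,\one\rangle^2=0$ and $f_v$ vanishes almost everywhere on $\ran K^{(\ell)}$. By continuity it vanishes on that whole subspace. Hence $v^TA^{(\ell+1)}v=0$.
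\end{proof}

\subsection{Edgeworth expansion around a possibly singular Gaussian law}
Let $Z\in(\R^d)^q$ have conditional law $\mathcal N(0,A^{\oplus q})$ given a random matrix $A$. Let $K\succeq0$ be deterministic and non-zero, with $\ran A\subseteq V:=\ran K$ a.s. Write $P_Z$ for the law of $Z$, $P_G:=\mathcal N(0,K^{\oplus q})$ and $Q:=Q_K(A)$, and assume $\E\|Q\|^{2m}<\infty$.

\begin{defin}
The Edgeworth expansion $\gamma_m$ of order $4m-1$ is the image under $(K^{1/2})^{\oplus q}$ of the signed measure on $V^q$ with density
\[
y\longmapsto\sum_{j=0}^{2m-1}\frac1{j!}\,\E\Big[\partial_t^j\big|_{t=0}\,\phi_{(I+tQ)^{\oplus q}}(y)\Big].
\]
\end{defin}

For invertible $K$ this is exactly the Hermite expansion $\gamma_{Z,G,m}$ of \cite{Celli}, by Lemma 3 of that paper. For the network we take $A=A^{(L+1)}$ and $K=K^{(L+1)}$, as Lemma \ref{lem:range} permits, and we write
\[
\err_m:=d_{TV}(P_Z,\gamma_m).
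\]

\subsection{The geometry of the inputs}
Fix $k\ge1$. For $0<\alpha\le\frac12$ and a $C^k$ function $F$ on a Euclidean space, let
\[
\|F\|_{k,\alpha}:=\max_{0\le a\le k}\sup_u\|\nabla^aF(u)\|+\sup_{0<|u-u'|\le1}\frac{\|\nabla^kF(u)-\nabla^kF(u')\|}{|u-u'|^\alpha}.
\]
A family $\bu=(u_1,\dots,u_d)$ of distinct points defines a norm on $\R^d$:
\[
|v|_{\alpha,\bu}:=\sup\Big\{\sum_jv_jF(u_j):\|F\|_{k,\alpha}\le1\Big\}.
\]
Restricting $F$ to an affine subspace, or composing it with an orthogonal projection, does not increase $\|F\|_{k,\alpha}$. Hence $|v|_{\alpha,\bu}$ depends on $\bu$ only through the mutual distances. We write $|v|_\alpha$ when $\bu=(\bar x_1,\dots,\bar x_d)$.

\begin{defin}
We set
\[
\Lambda_k(\X):=\max_{v\ne0}\Big(\frac{|v|_{1/4}}{|v|_{1/2}}\Big)^4,\qquad
\Delta_k(\X):=\min\Big\{1,\ \min_{\#J=k+2}\operatorname{diam}\{\bar x_j:j\in J\}\Big\},
\]
with $\Delta_k(\X)=1$ if $d\le k+1$.
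\end{defin}

By duality, $\Lambda_k(\X)^{1/4}$ is the largest factor by which the cost of interpolating data on the inputs grows when one passes from $C^{k,1/4}$ to $C^{k,1/2}$. Formula \eqref{eq:explicit} gives $|v|_\alpha$ in closed form, up to constants.

\begin{example}\label{ex:triangle}
Let $k=1$ and let the $\bar x_j$ be $(-\delta,0)$, $(\delta,0)$ and $(0,h)$, with $0\le h\le\delta\le\frac12$. Write
\[
\sum_jv_jF(\bar x_j)=a_0\bar F+a_1\frac{F(\delta,0)-F(-\delta,0)}{2\delta}+a_2\big(F(0,h)-\bar F\big),\qquad \bar F:=\frac{F(\delta,0)+F(-\delta,0)}2 .
\]
Then $|v|_\alpha\asymp|a_0|+|a_1|+|a_2|(h+\delta^{1+\alpha})$. The upper bound is Taylor's formula. For the lower bound, test against $1$, the two coordinates times a cutoff, and a bump of height $\delta^{1+\alpha}$ and radius $\delta/2$ centered at $(0,h)$. Therefore
\[
\Delta_1(\X)=2\delta,\qquad \Lambda_1(\X)\asymp1+\frac{\delta^5}{h^4+\delta^6}.
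\]
\end{example}

\section{Our contribution}\label{sec:main}

We start with a tool. It is a version of \cite[Theorem 1]{Celli} that is invariant under linear changes of coordinates, and whose lower bound does not require $\E[A]=K$.

\begin{theorem}\label{th:gen}
In the setting of Section 2.3, let $\rho:=\|Q\|$. Let $v^TKv=1$ and $\xi:=v^T(A-K)v$. With constants depending only on $d,q,m$,
\begin{align}
c\min\{1,\E|\xi|\}^{2m}&\le d_{TV}(P_Z,\gamma_m)\le C\,\E[\rho^{2m}],\label{eq:gen1}\\
c\,\E\min\{1,\xi^2\}&\le d_{TV}(P_Z,P_G)\le C\big(\E[\rho^2]+\|\E Q\|\big).\label{eq:gen2}
\end{align}
\end{theorem}

For networks, the result that we improve is the following.

\begin{theorem}[Theorem 3 in \cite{Celli}]\label{th:old}
Let $\sigma$ satisfy the differentiability condition \cite[Assumption 2]{Celli}. Fix non-zero inputs $\X$ for which $K^{(1)},\dots,K^{(L+1)}$ are invertible. Then $\err_m\le C(\X)n^{-m}$. If moreover $\E[A]=K$, then $\err_m\ge c(\X)n^{-m}$.
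\end{theorem}

Our first main result says that, for smooth activations, the position of the inputs plays no role.

\begin{theorem}\label{th:smooth}
Let Assumptions \ref{as:base} and \ref{as:smooth} hold, and let $m\ge1$. There are $c,C>0$, independent of $\X$, $n_0$ and the widths, such that for every $n\ge1$
\[
\frac c{n^m}\le\err_m\le\frac C{n^m},\qquad \frac cn\le d_{TV}(P_Z,P_G)\le\frac Cn .
\]
\end{theorem}

Our second main result gives the exact dependence on the inputs when the activation has a kink.

\begin{theorem}\label{th:kink}
Let Assumptions \ref{as:base} and \ref{as:kink} hold, let $m\ge1$, and put $\Lambda=\Lambda_k(\X)$ and $\Delta=\Delta_k(\X)$. There are $c,C,n_*>0$, independent of $\X$, $n_0$ and the widths, with the following properties.
\begin{enumerate}
\item[(i)] We always have $1\le\Lambda\le C/\Delta$. If $n\Delta\ge n_*$, then
\[
c\Big(\frac\Lambda n\Big)^m\le\err_m\le C\Big(\frac\Lambda n\Big)^m,\qquad c\,\frac\Lambda n\le d_{TV}(P_Z,P_G)\le C\,\frac\Lambda n .
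\]
\item[(ii)] If the inputs lie on a line, then $\Lambda\ge c/\Delta$ and, for every $n\ge1$,
\[
c\min\{1,(n\Delta)^{-m}\}\le\min\{1,\err_m\}\le C\min\{1,(n\Delta)^{-m}\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For a kink of order $k$, the rate $n^{-m}$ is uniform over the inputs if and only if $d\le k+1$. For $d\ge k+2$, the supremum of $\err_m$ over the inputs does not even tend to zero. So for ReLU two inputs may collide at no cost, while three may not. The example $\sigma(t)=t_+^{d-2}$, $d\ge3$, shows that the smoothness required in Assumption \ref{as:smooth}(a) must grow with $d$.
\end{remark}

\begin{remark}\label{rem:fixed}
The same argument contains Theorem \ref{th:old}. Under Assumption \ref{as:base} alone it gives $c(\X)n^{-m}\le\err_m\le C(\X)n^{-m}$ for each fixed $\X$, with no invertibility, differentiability or centering condition; see the end of Section \ref{sec:mom}. The work in Theorems \ref{th:smooth} and \ref{th:kink} lies in controlling the constants as $\X$ varies.
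\end{remark}

\begin{example}
Take ReLU and the triangle of Example \ref{ex:triangle}, with $n\delta$ large. Then
\[
\err_m\asymp\begin{cases}
n^{-m},&\delta^{5/4}\le h\le\delta,\\
(nh^4/\delta^5)^{-m},&\delta^{3/2}\le h\le\delta^{5/4},\\
(n\delta)^{-m},&0\le h\le\delta^{3/2}.
\end{cases}
\]
By Lemma \ref{lem:layers}, the smallest eigenvalue of $K^{(L+1)}$ is at most $C(h^2+\delta^3)$. It tends to zero with $\delta$ in all three regimes, including the first, where there is no loss.
\end{example}

\begin{example}
Let $n_0=1$ and $d\ge k+2$, and draw the inputs independently and uniformly from $[0,1]$. Then $\Pp(\Delta\le t)\asymp t^{k+1}$ for $t\le1$. Integrating Theorem \ref{th:kink}(ii) over the inputs gives, for $n\ge2$,
\[
\E\min\{1,\err_m\}\asymp\begin{cases}n^{-m},&m\le k,\\ n^{-k-1}\log n,&m=k+1,\\ n^{-k-1},&m\ge k+2.\end{cases}
\]
For ReLU on such a design, no order of expansion has average error better than $n^{-2}$.
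\end{example}

\begin{remark}
Several ingredients come from earlier work. Expanding the density in the covariance, and splitting according to the size of the perturbation, follows \cite{Trev,CP,Celli}. Cosine test functions are used for lower bounds in \cite{FHMNP,Celli}. Comparisons of $L^p$ and $L^2$ norms appear as hypotheses in the theory of random features \cite{MMM}. Lemma \ref{lem:smooth} is related to the fact that smooth kernel interpolation becomes polynomial interpolation when the nodes collide \cite{DF}.

The case $p=2$ of Lemma \ref{lem:norms} and Lemma \ref{lem:layers} are finite-set counterparts of the Sobolev description of ReLU kernel spaces \cite{Bach} and of its insensitivity to depth \cite{BB}. Radon inversion is applied to ReLU networks in \cite{OWSS}. Lemma \ref{lem:atoms} is an elementary form of Whitney's extension construction \cite{Whitney}. The critical spacing $1/n$ in Theorem \ref{th:kink}(ii) agrees with the typical length of the linear pieces of a random ReLU network \cite{HR}.
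\end{remark}

\begin{remark}
We do not track the dependence of the constants on $d,L,q,m$. Theorem \ref{th:kink} does not cover networks without biases, nor non-collinear inputs with $n\Delta<n_*$.
\end{remark}

\section{Bayesian supervised learning with neural networks}\label{sec:bayes}

Let $\X$ consist of training inputs and test inputs. Let $\mathcal L:\R^{qd}\to(0,1]$ be a continuous likelihood that depends only on the training coordinates, for instance a Gaussian one. The posterior and its approximation are
\[
d\mu_{|\mathcal D}:=\frac{\mathcal L\,dP_Z}{\int\mathcal L\,dP_Z},\qquad d\gamma_{|\mathcal D}:=\frac{\mathcal L\,d\gamma_m}{\int\mathcal L\,d\gamma_m}.
\]
Their marginals on the test coordinates are the predictive distributions. The next statement makes \cite[Theorem 4]{Celli} uniform in the design, for positive likelihoods.

\begin{theorem}\label{th:bayes}
There are $C,n_*$, depending on $\mathcal L$ but not on $\X$, $n_0$ or the widths, such that:
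\begin{itemize}
\item under Assumption \ref{as:smooth}, $d_{TV}(\mu_{|\mathcal D},\gamma_{|\mathcal D})\le Cn^{-m}$ for $n\ge n_*$;
\item under Assumption \ref{as:kink}, $d_{TV}(\mu_{|\mathcal D},\gamma_{|\mathcal D})\le C(\Lambda/n)^m$ for $n\Delta\ge n_*$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:prop}, $\E|Z|^2\le C$. Hence $P_Z$ gives mass at least $\frac12$ to a fixed ball, and $a:=\int\mathcal L\,dP_Z\ge c$. With $a':=\int\mathcal L\,d\gamma_m$ we have $|a-a'|\le2\err_m$. By Theorems \ref{th:smooth} and \ref{th:kink}, $a'\ge a/2$ if $n_*$ is large. Then
\[
2\,d_{TV}(\mu_{|\mathcal D},\gamma_{|\mathcal D})\le\frac{2\err_m}{a'}+\frac{|a-a'|}{a'}\le\frac{8\err_m}{a},
\]
and the same two theorems conclude the proof.
\end{proof}

\begin{example}
Suppose that the normalized training inputs are at mutual distance at least $\delta\le1$, and add one test input. Any three inputs include two training inputs, so $\Delta_1(\X)\ge\delta$. For ReLU and $n\delta\ge n_*$, the predictive error is thus at most $C(n\delta)^{-m}$, however close the test input is to the training set.
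\end{example}

\appendix

\section{Proof of Theorem \ref{th:gen}}\label{app:A}

\subsection{Upper bounds}
On $\{\frac12I\preceq\Gamma\preceq\frac32I\}$, the $j$-th derivative of $\Gamma\mapsto\phi_\Gamma(y)$ is bounded by $C(1+|y|)^{2j}e^{-|y|^2/3}$, where $C$ depends only on $j$ and the dimension. So for symmetric $Q$,
\begin{equation}\label{eq:gauss}
|\partial_t^j\phi_{I+tQ}(y)|\le C\|Q\|^j\phi_{2I}(y)\qquad\text{whenever }|t|\,\|Q\|\le\tfrac12 .
\end{equation}
Apply $(K^{-1/2})^{\oplus q}$ and condition on $A$. We must compare $\mathcal N(0,(I+Q)^{\oplus q})$ with the Taylor polynomial of degree $2m-1$ of $t\mapsto\phi_{(I+tQ)^{\oplus q}}$, evaluated at $t=1$.

If $\rho\le\frac12$, Taylor's formula and \eqref{eq:gauss} bound their distance by $C\rho^{2m}$. If $\rho>\frac12$, then \eqref{eq:gauss} at $t=0$ bounds the sum of their total variation norms by $1+C\sum_{j<2m}\rho^j\le C\rho^{2m}$. Taking expectations gives the upper bound in \eqref{eq:gen1}.

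The term $j=1$ of the expansion is linear in $Q$, so $d_{TV}(\gamma_1,P_G)\le C\|\E Q\|$. This gives the upper bound in \eqref{eq:gen2}.

\subsection{Lower bounds}
Let $h_s(z_1,\dots,z_q):=\cos(\sqrt s\,\langle v,z_1\rangle)$. Its integral against $\mathcal N(0,(K+t(A-K))^{\oplus q})$ is $e^{-s(1+t\xi)/2}$. Consequently $\int h_1\,d(P_Z-\gamma_m)=e^{-1/2}\,\E\,r(\xi/2)$, where
\[
r(x):=e^{-x}-\sum_{j<2m}\frac{(-x)^j}{j!}=\frac{x^{2m}}{(2m-1)!}\int_0^1(1-t)^{2m-1}e^{-tx}dt\ \ge\ \frac{c\,x^{2m}}{1+|x|}.
\]
The last inequality follows by restricting the integral to $t\le1/(2+2|x|)$. On $[0,\infty)$ the function $x^{2m-2}\cdot x^2/(1+x)$ is convex, being a product of non-negative, non-decreasing convex functions. Jensen's inequality gives the lower bound in \eqref{eq:gen1}.

Testing $P_Z-P_G$ against $h_1$ and $h_2$ gives
\[
\E(e^{-\xi/2}-1)^2=(\E e^{-\xi}-1)-2(\E e^{-\xi/2}-1)\le C\,d_{TV}(P_Z,P_G).
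\]
Since $(e^{-x/2}-1)^2\ge c\min\{1,x^2\}$, the lower bound in \eqref{eq:gen2} follows.\qed

\section{Proof of Theorems \ref{th:smooth} and \ref{th:kink}}\label{app:B}

\subsection{Moments of the features}\label{sec:mom}
Put $D:=2d+1$. A \emph{configuration} of a matrix $K\succeq C_b\one\one^T$ is a family $\bu$ of $d$ vectors in $\R^D$ with Gram matrix $K-C_b\one\one^T$. Let $\beta\sim\mathcal N(0,C_b)$ and $N\sim\mathcal N(0,I_D)$ be independent. Then $(\beta+\langle u_j,N\rangle)_j\sim\mathcal N(0,K)$. Define
\[
\Phi_v(b,w):=\sum_jv_j\,\sigma(b+\langle u_j,w\rangle),\qquad \|\Phi_v\|_p^p:=\E|\Phi_v(\beta,N)|^p=\E_K|f_v|^p .
\]
If $K=BB^T$ and $z\in\ran K$, the shortest solution of $Bg=z$ has length $|K^{-1/2}z|$. So every $z\in\ran K$ can be written as
\begin{equation}\label{eq:lift}
z_j=b+\langle u_j,w\rangle,\qquad |b|\le\sqrt{C_b}\,|K^{-1/2}z|,\qquad |w|\le|K^{-1/2}z|.
\end{equation}
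Let $\bu^{(\ell)}$ be a configuration of $K^{(\ell)}$. Polynomial growth of $\sigma$ gives $|u_j^{(\ell)}|\le C$.

The next four lemmas are proved in Appendix \ref{app:C}. In the first two, $\bu$ is any family with $|u_j|\le R'$, where $R'\ge1$, and the constants depend on $\bu$ only through $R'$.

\begin{lemma}\label{lem:smooth}
Under Assumption \ref{as:smooth}, $|\Phi_v(b,w)|\le C(1+|b|+|w|)^C\|\Phi_v\|_2$ for all $v,b,w$, where $b=0$ if $C_b=0$.
\end{lemma}

\begin{lemma}\label{lem:norms}
Let Assumption \ref{as:kink} hold, let the $u_j$ be distinct, and let $2\le p<\infty$. For all $v,b,w$,
\begin{equation}\label{eq:fibre}
\big(\E|\Phi_v(\beta+b,w)|^p\big)^{1/p}\le C(1+|b|+|w|)^C\,|v|_{1/p,\bu}.
\end{equation}
Moreover $\|\Phi_v\|_p\asymp|v|_{1/p,\bu}$.
\end{lemma}

\begin{lemma}\label{lem:exp}
For $0<\alpha\le\alpha'\le\frac12$ we have $|v|_{\alpha'}\le|v|_\alpha\le C\Delta_k(\X)^{\alpha-\alpha'}|v|_{\alpha'}$.
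\end{lemma}

\begin{lemma}\label{lem:layers}
Let Assumption \ref{as:kink} hold. For $\ell\le L+1$ and $0<\alpha\le\frac12$,
\[
|u_i^{(\ell)}-u_j^{(\ell)}|\ge c|\bar x_i-\bar x_j|,\qquad |v|_{\alpha,\bu^{(\ell)}}\asymp|v|_\alpha .
\]
Moreover $v^TK^{(\ell+1)}v\asymp|v|_{1/2}^2$ for $1\le\ell\le L$.
\end{lemma}

Lemma \ref{lem:exp} gives $1\le\Lambda_k(\X)\le C/\Delta$. To treat both theorems together, put
\[
\Lambda=\Theta=1\ \text{ under Assumption \ref{as:smooth}},\qquad \Lambda=\Lambda_k(\X),\quad\Theta=\max\{\Lambda,1/\Delta\}\ \text{ under Assumption \ref{as:kink}}.
\]
Let $\ell\le L$, let $v^TK^{(\ell+1)}v\le1$, let $A$ be admissible for $K=K^{(\ell)}$, and put $\rho=\rho_K(A)$. We claim that
\begin{equation}\label{eq:M}
\E_A[f_v^2]\le C(1+\rho)^C,\qquad \E_A[f_v^{2p}]\le C\Lambda^{p/2}\Theta^{p/2-1}(1+\rho)^C\quad(p=2,3,\dots).
\end{equation}

Under Assumption \ref{as:smooth}, Lemma \ref{lem:smooth}, \eqref{eq:form} and \eqref{eq:lift} give $|f_v(z)|\le C(1+|K^{-1/2}z|)^C$ on $\ran K$. If $z\sim\mathcal N(0,A)$, then $K^{-1/2}z$ has covariance at most $(1+\rho)I$. This proves \eqref{eq:M}.

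Under Assumption \ref{as:kink}, write $z\sim\mathcal N(0,A)$ as $\beta\one+y$, with $y\sim\mathcal N(0,A-C_b\one\one^T)$ independent of $\beta$. Then $y\in\ran K$, and $K^{-1/2}y$ has covariance at most $(1+\rho)I$. Apply \eqref{eq:lift} to $y$, use \eqref{eq:fibre} and Lemma \ref{lem:layers}, and integrate over $y$. For $p\ge1$ we obtain
\[
\E_A[f_v^{2p}]\le C(1+\rho)^C|v|_{1/(2p)}^{2p}.
\]
Lemma \ref{lem:layers} gives $|v|_{1/2}\le C$. For $p\ge2$, Lemma \ref{lem:exp} gives
\[
|v|_{1/(2p)}^{2p}\le C\Delta^{1-p/2}|v|_{1/4}^{2p}\le C\Theta^{p/2-1}\Lambda^{p/2},
\]
and \eqref{eq:M} follows again.

Finally, consider the setting of Remark \ref{rem:fixed}. By the proof of Lemma \ref{lem:range}, the restriction of $f_v$ to $\ran K^{(\ell)}$ depends only on the projection of $v$ onto $\ran K^{(\ell+1)}$. This projection has length at most $C(\X)$. Polynomial growth then gives \eqref{eq:M} with $\Lambda=\Theta=1$ and constants depending on $\X$. When $\Lambda=1$, the next two subsections use only \eqref{eq:M} and Assumption \ref{as:base}, so they also prove that remark.

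\subsection{Upper bounds on the total variation distance}
Write $Q_\ell:=Q_{K^{(\ell)}}(A^{(\ell)})$ and $\rho_\ell:=\|Q_\ell\|$. Assume $n\ge\Theta$; in Theorem \ref{th:kink}(i) this holds if $n_*$ is large. Put $\varepsilon:=\sqrt{\Lambda/n}\le1$. We prove by induction on $\ell\le L+1$ that
\begin{equation}\label{eq:prop}
\E[\rho_\ell^p]\le C\varepsilon^p\quad(p=2,3,\dots),\qquad \|\E Q_\ell\|\le C\varepsilon^2 .
\end{equation}
By Theorem \ref{th:gen}, this gives the upper bounds of Theorems \ref{th:smooth} and \ref{th:kink}(i).

We have $Q_1=0$. Suppose that \eqref{eq:prop} holds for some $\ell\le L$, and let $A=A^{(\ell)}$ and $K=K^{(\ell)}$. For $v^TK^{(\ell+1)}v=1$, write
\[
\xi_v:=v^T(A^{(\ell+1)}-K^{(\ell+1)})v=C_W(S_v+U_v),
\]
where
\[
S_v:=\frac1{n_\ell}\sum_{i=1}^{n_\ell}\big(f_v(z_i^{(\ell)})^2-\E_A[f_v^2]\big),\qquad U_v:=\E_A[f_v^2]-\E_K[f_v^2].
\]
The term $U_v$ is $\F_{\ell-1}$-measurable, and $S_v$ is centered given $\F_{\ell-1}$. Rosenthal's inequality for independent centered summands \cite{Ros} gives, for integers $p\ge2$,
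\begin{equation}\label{eq:ros}
\E\big[|S_v|^p\mid\F_{\ell-1}\big]\le C\big(n^{-p/2}\E_A[f_v^4]^{p/2}+n^{1-p}\E_A[f_v^{2p}]\big).
\end{equation}
By \eqref{eq:M} and $n\ge\Theta$, it follows that
\begin{equation}\label{eq:S}
\E\big[|S_v|^p\mid\F_{\ell-1}\big]\le C\varepsilon^p(1+\rho_\ell)^C .
\end{equation}

To bound $U_v$, consider the deterministic linear form
\[
\lambda_v(Q):=\int_{\ran K}f_v(K^{1/2}y)^2\,\partial_t\big|_{t=0}\phi_{I+tQ}(y)\,dy .
\]
The matrix $2K$ is admissible for $K$, so $\E_{2K}[f_v^2]\le C$ by \eqref{eq:M}. Hence \eqref{eq:gauss} gives $|\lambda_v(Q)|\le C\|Q\|$. Moreover
\[
|U_v-\lambda_v(Q_\ell)|\le C\rho_\ell^2(1+\rho_\ell)^C .
\]
This follows from Taylor's formula and \eqref{eq:gauss} if $\rho_\ell\le\frac12$, and directly from \eqref{eq:M} otherwise. No factor $\Lambda$ occurs here, which is why the loss does not compound across layers.

Together with \eqref{eq:S} and the induction hypothesis, these bounds give $\E|\xi_v|^p\le C\varepsilon^p$ and $|\E\xi_v|\le C\varepsilon^2$. For a unit vector $e\in\ran K^{(\ell+1)}$ and $v=(K^{(\ell+1)})^{-1/2}e$ we have $\xi_v=e^TQ_{\ell+1}e$. Polarization in an orthonormal basis now proves \eqref{eq:prop} for $\ell+1$.

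\subsection{Lower bounds on the total variation distance}\label{sec:lower}
We use the preceding notation with $\ell=L$. Suppose that $S$ is centered, with $\E S^2\ge c\eta^2$ and $\E S^4\le C\eta^4$. The Paley--Zygmund inequality, applied to $(S+b)^2$, gives $c'>0$ such that
\begin{equation}\label{eq:PZ}
\Pp(|S+b|\ge c'\eta)\ge c'\qquad\text{for every }b\in\R .
\end{equation}

\emph{Step 1: one input.} This step uses only Assumption \ref{as:base} and holds for all widths. The function $\sigma^2$ is continuous and non-constant. So, for a standard normal $G$, the functions $s\mapsto\E[\sigma(\sqrt sG)^{2p}]$ and $s\mapsto\Var(\sigma(\sqrt sG)^2)$ are continuous and positive on $(0,\infty)$.

Choose $j$ maximizing $|\bar x_j|$. Then $K_{jj}^{(1)}\asymp1$, and hence $K_{jj}^{(\ell)}\asymp1$ for all $\ell$. When $A_{jj}^{(\ell)}$ lies in a fixed compact subset of $(0,\infty)$, the variable $A_{jj}^{(\ell+1)}$ has conditional mean at least $c$ and conditional second moment at most $C$. The Paley--Zygmund and Markov inequalities, applied layer by layer, give $\Pp(c\le A_{jj}^{(L)}\le C)\ge c$.

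Take $v=e_j/(K_{jj}^{(L+1)})^{1/2}$, with $e_j$ the $j$-th coordinate vector. On this event $S_v$ has conditional variance at least $c/n$ and conditional fourth moment at most $C/n^2$. By \eqref{eq:PZ}, $\Pp(|\xi_v|\ge cn^{-1/2})\ge c$. Theorem \ref{th:gen} yields
\begin{equation}\label{eq:one}
\err_m\ge cn^{-m},\qquad d_{TV}(P_Z,P_G)\ge c/n .
\end{equation}
This completes the proof of Theorem \ref{th:smooth}. It also proves Theorem \ref{th:kink}(i) when $\Lambda\le\Lambda_0$, for any fixed $\Lambda_0$.

\emph{Step 2: large $\Lambda$.} Let $v$ attain the maximum defining $\Lambda$, normalized so that $v^TK^{(L+1)}v=1$. Lemmas \ref{lem:norms} and \ref{lem:layers} give $\E_K[f_v^4]\ge c\Lambda$. If $\rho_L\le\frac12$, then \eqref{eq:gauss} and \eqref{eq:M} give
\[
\big|\E_A[f_v^4]-\E_K[f_v^4]\big|\le C\rho_L\,\E_{2K}[f_v^4]\le C\rho_L\Lambda,\qquad \E_A[f_v^2]\le C .
\]
We can therefore fix $\eta_0>0$ small and $\Lambda_0$ large so that, for $\Lambda\ge\Lambda_0$,
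\[
\E[S_v^2\mid\F_{L-1}]\ge c\varepsilon^2\qquad\text{on }\{\rho_L\le\eta_0\}.
\]
On the same event, \eqref{eq:S} bounds the conditional fourth moment by $C\varepsilon^4$. Since $\varepsilon^2\le C/(n\Delta)$, \eqref{eq:prop} shows that the event has probability at least $\frac12$ if $n_*$ is large. Now \eqref{eq:PZ} gives $\Pp(|\xi_v|\ge c\varepsilon)\ge c$, and Theorem \ref{th:gen} completes the proof of Theorem \ref{th:kink}(i).

\subsection{Collinear inputs}
\emph{Step 1: $\Lambda\ge c/\Delta$.} We may assume $\Delta<1$. Select $k+2$ inputs with arclength coordinates $t_0<\dots<t_{k+1}$ and $t_{k+1}-t_0=\Delta$, and index them by $0,\dots,k+1$. Put $v_j^0:=\prod_{a\ne j}(t_j-t_a)^{-1}$ for these inputs, and $v_j^0:=0$ for the others. Then $\sum_jv_j^0F(t_j)$ is a divided difference of order $k+1$. It equals $(F^{(k)}(s)-F^{(k)}(s'))/(k!\,\Delta)$ for some $s,s'\in[t_0,t_{k+1}]$. Thus
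\begin{equation}\label{eq:dd1}
|v^0|_{1/2}\le C\Delta^{-1/2}.
\end{equation}
Next, let $\bu$ be distinct points of $\R^D$ with $|u_a-u_b|\ge c|t_a-t_b|$ for the selected indices. We claim that
\begin{equation}\label{eq:dd2}
|v^0|_{1/4,\bu}\ge c\Delta^{-3/4}.
\end{equation}
Choose $i$ with $t_{i+1}-t_i\ge\Delta/(k+1)$. The sets $\{u_0,\dots,u_i\}$ and $\{u_{i+1},\dots,u_{k+1}\}$ are at distance at least $r$, for some $r\asymp\Delta$ with $r\le1$. Let $\chi$ be the cutoff of Section \ref{sec:atoms}, and put
\[
F(u):=\Delta^{k+1/4}\prod_{a\le i}\big(1-\chi((u-u_a)/r)\big).
\]
This function vanishes on the first set, equals $\Delta^{k+1/4}$ on the second, and satisfies $\|F\|_{k,1/4}\le C$.

The sum $\sum_{j=i+1}^{k+1}v_j^0$ is the divided difference of $g(t):=\prod_{a\le i}(t-t_a)^{-1}$ at $t_{i+1},\dots,t_{k+1}$. So it equals $g^{(k-i)}(s)/(k-i)!$ for some $s\in[t_{i+1},t_{k+1}]$. By Leibniz' rule this is a sum of terms of one sign, each of modulus at least $\Delta^{-k-1}$. Testing against $\pm F$ proves \eqref{eq:dd2}. Taking for $\bu$ an isometric copy of the normalized inputs, \eqref{eq:dd1} and \eqref{eq:dd2} give $\Lambda\ge c/\Delta$.

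\emph{Step 2: $n\Delta<n_*$.} By part (i) and Step 1, it remains to show that $\err_m\ge c$ when $n\Delta<n_*$. By \eqref{eq:one} we may assume that $n$ exceeds a large constant, so that $\Delta$ is small.

The estimates \eqref{eq:M} and \eqref{eq:ros} hold for all widths. Since $\rho_{\ell+1}\le1+\operatorname{tr}(I+Q_{\ell+1})$, the first bound in \eqref{eq:M} gives $\E[\rho_{\ell+1}\mid\F_{\ell-1}]\le C(1+\rho_\ell)^C$. Markov's inequality, applied layer by layer, gives a constant $C_0$ with $\Pp(\rho_L\le C_0)\ge\frac34$.

A set of two inputs has $\Delta_k=1$, so \eqref{eq:prop} applies to each pair of inputs with $\varepsilon^2\le C/n$. Let $\bu$ be a configuration of $A=A^{(L)}$. With probability at least $1-C/n\ge\frac34$ we then have, for all $a,b$,
\[
|u_a-u_b|^2=(e_a-e_b)^TA(e_a-e_b)\ge\tfrac12|u_a^{(L)}-u_b^{(L)}|^2\ge c|\bar x_a-\bar x_b|^2 .
\]
We work on the intersection of these two $\F_{L-1}$-measurable events, where also $|u_j|\le C$.

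Let $v$ be the positive multiple of $v^0$ with $v^TK^{(L+1)}v=1$. Lemma \ref{lem:layers}, \eqref{eq:dd1} and \eqref{eq:dd2} give $|v|_{1/4,\bu}\ge c\Delta^{-1/4}$. By Lemma \ref{lem:norms} and \eqref{eq:M},
\[
\E_A[f_v^2]\le C,\qquad \E_A[f_v^4]\asymp\Delta^{-1},\qquad \E_A[f_v^8]\le C\Delta^{-3}.
\]
Conditionally on $\F_{L-1}$ we thus have $\E S_v^2\ge c(n\Delta)^{-1}$ and, by \eqref{eq:ros}, $\E S_v^4\le C(n\Delta)^{-3}$. H\"older's inequality gives
\[
\E|S_v|\ge(\E S_v^2)^{3/2}(\E S_v^4)^{-1/2}\ge c .
\]
A centered variable satisfies $\E|S+b|\ge\frac12\E|S|$ for every $b$. Hence $\E|\xi_v|\ge c$, and \eqref{eq:gen1} gives $\err_m\ge c$.\qed

\section{Proof of technical Lemmas}\label{app:C}

\subsection{Proof of Lemma \ref{lem:smooth}}
If $\sigma$ is a polynomial, then $\Phi_v$ is a polynomial of bounded degree, and the claim follows from equivalence of norms.

In the other cases we use the following observation. Let $P$ be a polynomial of degree at most $s$ on $\R^D$, one of whose homogeneous parts has maximum modulus at least $cM$ on the unit sphere. Suppose $|H(w)-P(w)|\le CM|w|^{s+1}$ on the unit ball $B$. Then
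\begin{equation}\label{eq:absorb}
M\le C\|H\|_{L^2(B)}.
\end{equation}
Indeed, for $\eta\le1$, equivalence of norms gives $\|H(\eta\,\cdot)\|_{L^2(B)}\ge cM\eta^s-CM\eta^{s+1}$, and it suffices to fix $\eta$ small.

Below we write $w=t\theta$ with $t\ge0$ and $|\theta|=1$, and $a_j:=\langle u_j,\theta\rangle\in[-R',R']$.

\subsubsection*{The case $C_b>0$}
Put $M:=\max_{0\le r<d}\max_\theta|\sum_jv_ja_j^r|$. By Newton's formula, the polynomial interpolating $g\in C^{d-1}[-R',R']$ at the distinct values among the $a_j$ has degree less than $d$ and coefficients bounded by $C\|g\|_{C^{d-1}}$. Hence
\begin{equation}\label{eq:newton}
\Big|\sum_jv_jg(a_j)\Big|\le CM\|g\|_{C^{d-1}[-R',R']}.
\end{equation}
Taking $g(a)=\sigma(b+ta)$ gives $|\Phi_v(b,w)|\le CM(1+|b|+|w|)^C$. It remains to prove $M\le C\|\Phi_v\|_2$.

For $\varphi\in C_c^\infty(\R)$, let $\tilde\sigma(s):=\int\sigma(b+s)\varphi(b)\,db$. Since $\sigma$ is not a polynomial, none of the linear forms $\varphi\mapsto\tilde\sigma^{(r)}(0)=(-1)^r\int\sigma\varphi^{(r)}$ is zero. A real vector space is not a finite union of hyperplanes, so we can fix $\varphi$ with $\tilde\sigma^{(r)}(0)\ne0$ for all $r<d$. Put
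\[
H(w):=\int\Phi_v(b,w)\varphi(b)\,db=\sum_jv_j\tilde\sigma(ta_j),\qquad P(w):=\sum_{r<d}\frac{\tilde\sigma^{(r)}(0)}{r!}\sum_jv_j\langle u_j,w\rangle^r .
\]
For $t\le1$, the function $a\mapsto\tilde\sigma(ta)-\sum_{r<d}\tilde\sigma^{(r)}(0)(ta)^r/r!$ has $C^{d-1}$ norm at most $Ct^d$. So \eqref{eq:newton} gives $|H-P|\le CMt^d$, and \eqref{eq:absorb} gives $M\le C\|H\|_{L^2(B)}$. The density of $(\beta,N)$ is bounded below on $\operatorname{supp}\varphi\times B$. By the Cauchy--Schwarz inequality, $\|H\|_{L^2(B)}\le C\|\Phi_v\|_2$.

\subsubsection*{The case $C_b=0$}
The even and odd parts of $\Phi_v(0,\cdot)$ arise from those of $\sigma$, and they are orthogonal. We may therefore assume that $\sigma$ is even or odd, and not a polynomial. Let $\sigma_1s^{k_1},\dots,\sigma_ds^{k_d}$, with $k_1<\dots<k_d$, be the first $d$ non-zero terms of its Taylor series at $0$. Put
\[
\tau(s):=\sigma(s)-\sum_{i=1}^d\sigma_is^{k_i},\qquad M:=\max_i\max_\theta\Big|\sum_jv_ja_j^{k_i}\Big| .
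\]
The function $\tau$ vanishes to order $k_d+1$ at $0$, and its derivatives are polynomially bounded. So $g(a):=\tau(ta)$ satisfies
\[
|(a\partial_a)^rg(a)|\le CTa^{k_d+1}\quad(0<a\le R',\ r<d),\qquad T:=t^{k_d+1}(1+t)^C .
\]
We claim that, for all $a_1,\dots,a_d\in[-R',R']$,
\begin{equation}\label{eq:muntz}
\Big|\sum_jv_jg(a_j)\Big|\le CT\max_i\Big|\sum_jv_ja_j^{k_i}\Big| .
\end{equation}
The functions $g$ and $a^{k_i}$ have the same parity, and both sides are continuous in the $a_j$. Hence we may assume that the $a_j$ are positive and distinct.

Let $\Pi(a)=\sum_ic_ia^{k_i}$ agree with $g$ at the $a_j$, and define
\[
\mathsf D_iH:=aH'-k_iH=a^{k_i+1}(a^{-k_i}H)' .
\]
By Rolle's theorem, for each $i\le d$ the function $\mathsf D_{i-1}\cdots\mathsf D_1(g-\Pi)$ has a zero $a\in(0,R']$. This operator annihilates $a^{k_l}$ for $l<i$, and multiplies $a^{k_i}$ by a non-zero integer. At that zero we get
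\[
|c_i|\,a^{k_i}\le CTa^{k_d+1}+C\sum_{l>i}|c_l|\,a^{k_l}.
\]
Dividing by $a^{k_i}$ and descending from $i=d$ gives $|c_i|\le CT$ for all $i$. The same argument with $g=0$ shows that the interpolation system is invertible, so $\Pi$ exists. This proves \eqref{eq:muntz}.

With $P(w):=\sum_i\sigma_i\sum_jv_j\langle u_j,w\rangle^{k_i}$ we have shown that
\[
|\Phi_v(0,w)-P(w)|\le CM|w|^{k_d+1}(1+|w|)^C .
\]
Thus $|\Phi_v(0,w)|\le CM(1+|w|)^C$, while \eqref{eq:absorb} gives $M\le C\|\Phi_v\|_2$.\qed

\subsection{A decomposition into bumps}\label{sec:atoms}
Fix $\chi\in C_c^\infty(\R^D)$ with $\chi(u)=1$ for $|u|\le\frac14$ and $\chi(u)=0$ for $|u|\ge\frac12$. An \emph{$\alpha$-bump} with center $u_0$ and scale $r\le1$ is a function
\[
u\longmapsto r^{k+\alpha}(\chi P)\big((u-u_0)/r\big),
\]
where $P$ is a polynomial of degree at most $k$ with coefficients bounded by $C$. By scaling, every such bump $\omega$ satisfies
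\begin{equation}\label{eq:bump}
\|\omega\|_{k,\alpha'}\le Cr^{\alpha-\alpha'}\qquad(\alpha\le\alpha'\le\tfrac12).
\end{equation}

\begin{lemma}\label{lem:atoms}
Let $u_1,\dots,u_d\in\R^D$ be distinct. Put $r_1:=1$ and $r_j:=\min\{1,\min_{i<j}|u_j-u_i|\}$. If $\|F\|_{k,\alpha}\le1$, there are $\alpha$-bumps $\omega_j$, with centers $u_j$ and scales $r_j$, such that $F-\sum_j\omega_j$ and its derivatives up to order $k$ vanish at every $u_i$.
\end{lemma}
\begin{proof}
Suppose that $H:=F-\sum_{i<j}\omega_i$ has the stated vanishing property at $u_1,\dots,u_{j-1}$. By \eqref{eq:bump}, $\|H\|_{k,\alpha}\le C$. It follows that
\[
\|\nabla^aH(u_j)\|\le Cr_j^{k+\alpha-a}\qquad(0\le a\le k).
\]
This is immediate if $r_j=1$, and otherwise follows from Taylor's formula at the nearest earlier point. Let $\omega_j$ be the Taylor polynomial of degree $k$ of $H$ at $u_j$, multiplied by $\chi((\cdot-u_j)/r_j)$. It is an $\alpha$-bump, it agrees with $H$ to order $k$ at $u_j$, and it vanishes near the earlier points.
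\end{proof}

For a multi-index $\gamma$, let $\chi_\gamma(u):=u^\gamma\chi(u)$. Lemma \ref{lem:atoms} and \eqref{eq:bump} give
\begin{equation}\label{eq:explicit}
|v|_{\alpha,\bu}\asymp\max_{j\le d,\ |\gamma|\le k}\ r_j^{k+\alpha}\Big|\sum_iv_i\,\chi_\gamma\Big(\frac{u_i-u_j}{r_j}\Big)\Big| .
\end{equation}

\subsection{Proof of Lemma \ref{lem:norms}}
Let $p'$ be the exponent conjugate to $p$.

\emph{Step 1: upper bound.} Let $\E|\psi(\beta)|^{p'}\le1$ and $g(t):=\E[\psi(\beta)\sigma(\beta+t)]$. The function $\sigma^{(k)}$ is the sum of finitely many step functions and a locally Lipschitz function with polynomially bounded derivative. Since $\beta$ has a bounded density,
\[
\big\|\sigma^{(k)}(\beta+t)-\sigma^{(k)}(\beta+t')\big\|_{L^p}\le C(1+|t|+|t'|)^C|t-t'|^{1/p}.
\]
By Fubini's theorem and H\"older's inequality, $g\in C^k$, its derivatives up to order $k$ are polynomially bounded, and the increments of $g^{(k)}$ obey the same bound.

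Let $\zeta$ be a fixed smooth cutoff equal to $1$ on $\{|u|\le R'\}$. The function $F(u):=\zeta(u)g(b+\langle u,w\rangle)$ then satisfies $\|F\|_{k,1/p}\le C(1+|b|+|w|)^C$. Moreover $\sum_jv_jF(u_j)=\E[\psi(\beta)\Phi_v(\beta+b,w)]$. Taking the supremum over $\psi$ gives \eqref{eq:fibre}. Integrating over $w=N$ gives $\|\Phi_v\|_p\le C|v|_{1/p,\bu}$.

\emph{Step 2: a one-dimensional inequality.} Let $\sigma^{(k)}$ jump by $J\ne0$ at the point $b_0$, and put $\sigma_\eta(s):=\eta^{-k}\sigma(b_0+\eta s)$. For a finitely supported signed measure $\nu$ on $[-1,1]$, define
\[
T_\nu(b):=\int\sigma_\eta(b+t)\,d\nu(t),\qquad B_\nu(b):=\frac1{k!}\int(b+t)_+^k\,d\nu(t).
\]
We claim that, for a fixed small $\eta>0$ and all such $\nu$,
\begin{equation}\label{eq:1d}
\Big|\int g\,d\nu\Big|\le C\|g\|_{W^{k+1,p'}(-2,1)}\,\|T_\nu\|_{L^p(-2,2)} .
\end{equation}
Let $\zeta_0$ be smooth, zero near $-2$, and equal to $1$ on $[-1,1]$. Taylor's formula for $\zeta_0g$ at $-2$ gives
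\begin{equation}\label{eq:peano}
\Big|\int g\,d\nu\Big|=\Big|\int_{-2}^1(\zeta_0g)^{(k+1)}(s)B_\nu(-s)\,ds\Big|\le C\|g\|_{W^{k+1,p'}(-2,1)}\|B_\nu\|_{L^p(-2,2)} .
\end{equation}
For small $\eta$, no other jump lies within $4\eta$ of $b_0$. On $[-4,4]$ we can then write $\sigma_\eta(s)=\pi_0(s)+Js_+^k/k!+e_0(s)$. Here $\pi_0$ is a polynomial of degree at most $k$ and $\|e_0\|_{W^{k+1,\infty}}\le C\eta$, with $C$ independent of $\eta$. Accordingly, on $[-2,2]$,
\[
T_\nu=\pi+JB_\nu+e,\qquad \deg\pi\le k,\qquad \sup|e|\le C\eta\|B_\nu\|_{L^p(-2,2)} .
\]
The bound on $e$ is \eqref{eq:peano} applied to $g=e_0(b+\cdot)$.

Now $B_\nu=0$ on $[-2,-1]$. By equivalence of norms for polynomials,
\[
\|\pi\|_{L^p(-2,2)}\le C\|\pi\|_{L^p(-2,-1)}\le C\|T_\nu\|_{L^p(-2,2)}+C\eta\|B_\nu\|_{L^p(-2,2)} .
\]
Therefore $|J|\,\|B_\nu\|_{L^p}\le C\|T_\nu\|_{L^p}+C\eta\|B_\nu\|_{L^p}$. Fix $\eta$ with $C\eta\le|J|/2$. Then $\|B_\nu\|_{L^p}\le C\|T_\nu\|_{L^p}$, and \eqref{eq:peano} gives \eqref{eq:1d}.

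\emph{Step 3: lower bound.} By Lemma \ref{lem:atoms}, it suffices to prove $|\sum_jv_j\omega(u_j)|\le C\|\Phi_v\|_p$ for
\[
\omega(u)=r^{k+1/p}\chi_\gamma((u-u_0)/r),\qquad r\le1,\quad|\gamma|\le k .
\]
Fourier inversion in polar coordinates gives
\[
\chi_\gamma(u)=\int_{S^{D-1}}g_\theta(\langle u,\theta\rangle)\,d\theta,\qquad g_\theta(t):=\frac1{2(2\pi)^D}\int_\R\widehat{\chi_\gamma}(s\theta)\,s^{D-1}e^{ist}\,ds .
\]
Here we used that $D-1$ is even. The $g_\theta$ form a bounded family of real Schwartz functions. For $\lambda\in[1/(2R'),1/R']$ it follows that
\[
\omega(u)=\int_{S^{D-1}}G_{\theta,\lambda}(\lambda\langle u,\theta\rangle)\,d\theta,\qquad G_{\theta,\lambda}(t):=r^{k+1/p}g_\theta\Big(\frac{t/\lambda-\langle u_0,\theta\rangle}r\Big).
\]
For $a\le k+1$ we have $\|G_{\theta,\lambda}^{(a)}\|_{L^{p'}(\R)}\le Cr^{k+1/p-a+1/p'}=Cr^{k+1-a}\le C$.

Apply \eqref{eq:1d} to $\nu=\sum_jv_j\delta_{\lambda\langle u_j,\theta\rangle}$, for which $T_\nu(b)=\eta^{-k}\Phi_v(b_0+\eta b,\eta\lambda\theta)$. This gives
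\[
\Big|\sum_jv_j\omega(u_j)\Big|\le C\int_{S^{D-1}}\Big(\int_{-2}^2|\Phi_v(b_0+\eta b,\eta\lambda\theta)|^p\,db\Big)^{1/p}d\theta .
\]
Average over $\lambda$ and use H\"older's inequality. The right side is then at most a constant times the Lebesgue $L^p$ norm of $\Phi_v$ on the product of a fixed interval and a fixed annulus. The density of $(\beta,N)$ is bounded below there, so this is at most $C\|\Phi_v\|_p$.\qed

\subsection{Proof of Lemma \ref{lem:exp}}
The first inequality holds because $\|F\|_{k,\alpha}\le\|F\|_{k,\alpha'}$. For the second, place the $\bar x_j$ isometrically in $\R^D$ and write $\Delta=\Delta_k(\X)$.

There are fewer than $d^2$ mutual distances. Hence, for some $r\in[4^{-d^2}\Delta,\Delta]$, none of them lies in $(r/4,r]$. Being at distance at most $r/4$ is then an equivalence relation on the inputs. Distinct classes are more than $r$ apart. Each class has diameter less than $\Delta$, so it has at most $k+1$ points.

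Let $\|F\|_{k,\alpha}\le1$, and apply Lemma \ref{lem:atoms} to one representative of each class. We obtain a sum $F^*$ of $\alpha$-bumps with scales at least $r$. Put $H:=F-F^*$. By Taylor's formula, $\|\nabla^aH\|\le Cr^{k+\alpha-a}$ for $a\le k$ within distance $r/4$ of each representative.

Consider a class $\{y_0,\dots,y_s\}$, $s\le k$, with representative $y_0$. We use Kergin interpolation \cite{Kergin,MM}: for $H\in C^s$, the polynomial
\[
\Pi(y):=\sum_{a=0}^s\int_{\Sigma_a}\nabla^aH(t_0y_0+\dots+t_ay_a)[y-y_0,\dots,y-y_{a-1}]\,dt_1\cdots dt_a
\]
agrees with $H$ at $y_0,\dots,y_s$. Here $\Sigma_a=\{t_i\ge0,\ t_0+\dots+t_a=1\}$, and the term $a=0$ is $H(y_0)$. The bounds on $\nabla^aH$ show that $\chi((y-y_0)/r)\Pi(y)$ is an $\alpha$-bump of scale $r$. It equals $H$ on this class and vanishes on the others.

So $F$ agrees on the inputs with a sum of at most $2d$ $\alpha$-bumps with scales at least $r$. By \eqref{eq:bump}, this sum has $\|\cdot\|_{k,\alpha'}$ norm at most $C\Delta^{\alpha-\alpha'}$.\qed

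\subsection{Proof of Lemma \ref{lem:layers}}
The configuration $\bu^{(1)}$ is isometric to $(\sqrt{C_W}\,\bar x_j)_j$, so the first two claims hold for $\ell=1$. Suppose that they hold for $\bu=\bu^{(\ell)}$, and let $\bu'=\bu^{(\ell+1)}$. By \eqref{eq:form} and Lemma \ref{lem:norms},
\begin{equation}\label{eq:step}
\Big|\sum_jv_ju_j'\Big|=\sqrt{C_W}\,\|\Phi_v\|_2\asymp|v|_{1/2,\bu}.
\end{equation}
Since $|\langle v,\one\rangle|\le|v|_{1/2}$, this already gives $v^TK^{(\ell+1)}v\asymp|v|_{1/2}^2$.

Testing against linear functions times a cutoff, and using \eqref{eq:step}, we get
\[
\Big|\sum_jv_ju_j\Big|\le C|v|_{1/2,\bu}\le C\Big|\sum_jv_ju_j'\Big| .
\]
Hence there is a linear map $T:\R^D\to\R^D$ with $\|T\|\le C$ and $Tu_j'=u_j$. It follows that $|u_i'-u_j'|\ge c|u_i-u_j|$. Composing test functions with $T$ also gives $|v|_{\alpha,\bu}\le C|v|_{\alpha,\bu'}$.

For the converse, note that $|\cdot|_{1/2,\bu}$ is the dual of the norm
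\[
a\longmapsto\inf\{\|F\|_{k,1/2}:F(u_j)=a_j\text{ for all }j\}
\]
on $\R^d$. By \eqref{eq:step} and finite-dimensional duality, applied to each coordinate of the $u_j'$, there is a map $\Psi:\R^D\to\R^D$ with $\Psi(u_j)=u_j'$ whose components satisfy $\|\Psi_i\|_{k,1/2}\le C$. Since $k\ge1$ and $\alpha\le\frac12$, the chain rule gives $\|F\circ\Psi\|_{k,\alpha}\le C\|F\|_{k,\alpha}$. Thus $|v|_{\alpha,\bu'}\le C|v|_{\alpha,\bu}$, which completes the induction.\qed

\end{document}
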